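\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Fam}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{D_{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{Identity Testing without Learning:\\ Arbitrary Truncations and Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
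We study identity testing for a Boolean product distribution in $d$ dimensions whose samples are truncated to a known set $S$. Fotakis, Kalavasis and Tzamos (COLT 2020) asked whether one can test without learning the distribution, which takes $\Theta(d/\eps^2)$ samples. We show that
\[
O\big(\sqrt d/\eps^2\big)+\widetilde O\big(d^{3/4}/\eps\big)
\]
samples suffice to test the truncated distribution for \emph{every} set $S$. No fatness, mass or anti-concentration condition is needed, and the magnitude of the parameters enters only polylogarithmically. For $\eps\le d^{-1/4}/\mathrm{polylog}$, the bound is optimal up to a constant.

The same bound holds in every $d$-parameter exponential family. It gives a tester with $O(N/\eps^2)+\widetilde O(N^{3/2}/\eps)$ samples for Ising models on $N$ nodes, with no high-temperature or sparsity assumption. It also gives a sublinear tester for all Bayesian networks on a known graph of bounded in-degree. The proof rests on a new structural fact: the members of an exponential family that nearly share their first two moments have very small metric entropy.

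The general tester is not computationally efficient. Under the mass and anti-concentration conditions of Fotakis et al., we give a polynomial-time tester with $O(\sqrt d/\eps^2)$ samples. Without these conditions, we show that the exponent $3/4$ cannot be lowered to $1/2$.
\end{abstract}

\section{Introduction}

Checking that data follow a given model is often much cheaper than estimating the model. Learning a distribution with $d$ parameters to total variation distance $\eps$ typically takes $\Theta(d/\eps^2)$ samples. In contrast, $\Theta(\sqrt d/\eps^2)$ samples suffice to test the identity of a distribution on $d$ points \cite{Pan08,VV17}, of a spherical Gaussian \cite{IS03}, or of a Boolean product distribution \cite{CDKS17,DDK19}. Each of these results uses the special structure of its family.

Truncation destroys such structure. Fotakis, Kalavasis and Tzamos \cite{FKT20} introduced Boolean product distributions that are observed only inside a set $S\subseteq\{0,1\}^d$. They learn the parameters when $S$ is fat, or when $S$ has large mass and the truncated distribution is anti-concentrated. At the end of their Section~3, they ask whether identity can be tested efficiently from truncated samples without first learning the distribution. They also point out that Ising models and Bayesian networks are truncated product distributions, for sets $S$ whose mass can be tiny.

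In view of this observation, their question is most interesting when nothing is assumed about $S$. It then contains identity testing of graphical models at low temperature, and it leads to a basic question about parametric statistics:
\begin{center}
\emph{Is testing cheaper than learning in every exponential family?}
\end{center}

\paragraph{Our Setting.}
The tester knows a set $S$ and a target product distribution $\D^\star$. It receives samples from $\D_S$, the truncation of an unknown product distribution $\D$. It must distinguish $\D_S=\D^\star_S$ from $\tv(\D_S,\D^\star_S)\ge\eps$. We measure the distance after truncation because, for a general $S$, the samples need not determine $\D$. Section~\ref{s:warm} relates this to the distance before truncation. More generally, the tester knows a distribution $P$ and a statistic $T$ with values in $\R^d$, and it receives samples from a distribution $Q\propto e^{\langle\theta,T\rangle}P$ with unknown $\theta$.

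\paragraph{Our Contributions.}
Our main result is a sublinear bound that holds for all truncation sets and all exponential families (Theorem~\ref{thm:main}).

\begin{inftheorem}
In every $d$-parameter exponential family, identity can be tested with $O(\sqrt d/\eps^2)+\widetilde O(d^{3/4}/\eps)$ samples. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $1/\eps$ and a bound $R$ on the standard deviation of the log-likelihood ratio.
\end{inftheorem}

The dependence on $R$ is mild. If the Bernoulli parameters of $\D$ and $\D^\star$ lie in $(0,1)$ and have polynomially many bits, then $R=\mathrm{poly}(d)$ for every $S$. The first term is needed even without truncation \cite{CDKS17}. So for $\eps\le d^{-1/4}/\mathrm{polylog}(dR)$, no truncation set and no exponential family makes identity testing more than a constant factor harder than it is for independent coins.

We obtain two consequences for graphical models (Section~\ref{s:cor}).
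\begin{itemize}
\item Ising models on $N$ nodes, with an unknown graph and arbitrary polynomially bounded weights, can be tested with $O(N/\eps^2)+\widetilde O(N^{3/2}/\eps)$ samples. To our knowledge, the best previous bound in this generality was the learning bound $O(N^2/\eps^2)$ \cite{DMR20}.
\item Bayesian networks on a known $N$-node graph of bounded in-degree can be tested with $O(\sqrt N/\eps^2)+\widetilde O(N^{3/4}/\eps)$ samples, with no condition on the conditional probabilities. Previous bounds were linear in $N$ \cite{DP17} or assumed a balanced network \cite{CDKS17}.
\end{itemize}

Two shorter results complement the main theorem. Under the mass and anti-concentration conditions of \cite{FKT20}, comparing means gives a polynomial-time tester with $O(\sqrt d/\eps^2)$ samples (Proposition~\ref{prop:warm}). Without these conditions, a term beyond $\sqrt d/\eps^2$ is unavoidable (Proposition~\ref{prop:lower}).

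\begin{inftheorem}
For some truncation sets, identity testing at constant distance requires $\Omega(d^{0.55})$ samples, even if all logits lie in $[-d,d]$.
\end{inftheorem}

We leave open the exact exponent at constant distance, which lies between $0.55$ and $3/4$. We also make no claim about the running time of the general tester. For Ising models, a polynomial-time tester would imply $\mathsf{RP}=\mathsf{NP}$ \cite{BBCSV20}.

\paragraph{Our Approach.}
A member of an exponential family is determined by the mean of $T$, and means can be compared with about $\sqrt d$ samples. Without anti-concentration, however, the map from means to distributions is badly conditioned. A distribution can be far from $P$ while its moments are almost those of $P$.

We show that there are few such distributions. In suitable coordinates, $O(\sqrt d/\eta)$ samples rule out every alternative whose mean moves by more than $\sqrt\eta$, or whose second moment matrix moves by more than about $\sqrt{\eta d}$. The remaining alternatives can be covered by $\exp(\widetilde O(\eta d))$ small balls in total variation distance, although the whole family may need $\exp(\Omega(d))$ balls. We check all these balls with $\widetilde O(\eta d/\eps^2)$ samples. Balancing the two costs gives $d^{3/4}/\eps$.

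To bound the number of balls, consider two remaining alternatives. Their means are close, so their log-likelihood ratio is much smaller in $L_1$ than its parameter vector is long. Their second moments are close to those of $P$, so outside about $\eta d$ directions, this ratio has the expected size in $L_2$. A function that is small in $L_1$ but not in $L_2$ is concentrated on a few points, and therefore has a short description. We apply this argument at each of the $O(\log(dR/\eps))$ distance scales.

\paragraph{Related Work.}
The algorithmic study of truncated samples in high dimensions began with \cite{DGTZ18}. For truncated Boolean product distributions, Chauhan and Panageas \cite{CP26} improved and extended the estimation guarantees of \cite{FKT20} under fatness. Canonne, Gouleakis, Wang and Yang \cite{CGWY25} test the mean of a spherical Gaussian with $O(\sqrt d/\eps^2)$ samples when the truncation set is known and has constant mass. Proposition~\ref{prop:warm} is a Boolean analogue of their result. See \cite{WOG26} for mean testing beyond Gaussians.

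Daskalakis, Dikkala and Kamath \cite{DDK19} test Ising models in symmetrized KL divergence. Their general bound grows as $N^4$ times the squared interaction strength, and they improve it for forests and at high temperature. For Bayesian networks of in-degree $k$ on a known graph, \cite{CDKS17} use $O(2^{k/2}\sqrt N/\eps^2)$ samples under a balancedness condition. Without that condition, the strongest bound recorded in \cite{CPSY26} is $\widetilde O(2^{k/2}N/\eps^2)$, due to \cite{DP17}. If the graph is unknown, $\Omega(N/\eps^2)$ samples are necessary already for trees \cite{CDKS17}. Square-root bounds are also known for structured univariate families \cite{DKN15} and for the monomer-dimer model on bounded-degree graphs \cite{YY26}. The classical theory of likelihood tests in growing exponential families needs moment conditions and more than $d$ samples \cite{Por88}.

Our proof uses several standard tools: the formula for the symmetrized KL divergence \cite{SW12,DDK19}, the inner-product mean test \cite{DKP23}, outlier removal \cite{DV04}, Maurey's empirical method \cite{Pis81}, and Scheff\'e sets \cite{Yat85}. Covering an $L_1$ ball of a subspace by $L_2$ balls is a familiar step in Banach space theory \cite{BLM89}. Our contribution is the entropy bound of Section~\ref{s:entropy} and its use for testing.

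\section{Preliminaries}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown. For a distribution $P$ and a set $G$ of positive mass, $P_G$ is $P$ conditioned on $G$. Throughout, $0<\eps\le1$, and $O(\cdot)$ hides only absolute constants.

\paragraph{Exponential Families.}
Let $P$ be a distribution on a measurable space $X$, and let $T:X\to\R^d$ satisfy $\E_P\|T\|^2<\infty$. When $\E_Pe^{\langle\theta,T\rangle}$ is finite, let $Q_\theta$ be the distribution whose density with respect to $P$ is proportional to $e^{\langle\theta,T\rangle}$. For $R\ge1$, define
\[
\Fam(P,T,R)=\big\{Q_\theta:\ \Var_P\langle\theta,T\rangle\le R^2\big\}.
\]
An \emph{$\eps$-tester} knows $P$, $T$ and $R$, and receives independent samples from some $Q\in\Fam(P,T,R)$. With probability at least $2/3$, it must accept if $Q=P$ and reject if $\tv(Q,P)\ge\eps$.

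\paragraph{Truncated Boolean Product Distributions.}
The product distribution $\D(z)$ with logits $z\in\R^d$ gives $x\in\{0,1\}^d$ probability proportional to $e^{\langle z,x\rangle}$. Its truncation to $S$ is $\D_S(z)$. If $P=\D_S(z^\star)$ and $T(x)=x$, then $\D_S(z)=Q_{z-z^\star}$. If all logits lie in $[-B,B]$ with $B\geq 1$, we may take $R=2dB$.

\paragraph{Distances between Distributions.}
Let $h(t)=\min\{t^2,|t|\}$.

\begin{proposition}\label{prop:skl}
Let $Q,Q'$ be distributions for which $g=\log(dQ/dQ')$ is bounded. Then
\[
\E_Q\,g-\E_{Q'}\,g\ \ge\ \max\Big\{4\tv(Q,Q')^2,\ \tfrac12\E_{Q'}h(g)\Big\}.
\]
\end{proposition}
\begin{proof}
The left side is $D_{KL}(Q\|Q')+D_{KL}(Q'\|Q)$, so the first bound is Pinsker's inequality. It also equals $\E_{Q'}[g(e^g-1)]$, and $t(e^t-1)\ge h(t)/2$ for all real $t$.
\end{proof}

\paragraph{Testing a Mean.}
Let $\psi$ be a random vector with covariance $C$, let $a$ be a fixed vector, and let $t>0$. The procedure $\textsc{Mean}(\psi,a,t)$ forms two independent averages $\bar\psi,\bar\psi'$ of $n$ samples each. It \emph{fires} if $Z=\langle\bar\psi-a,\bar\psi'-a\rangle\ge t/2$.

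\begin{proposition}\label{prop:mean}
Let $m=\|\E\psi-a\|$, and suppose that $\|C\|_F/n\le\max\{m^2,t\}/1000$. Then $\textsc{Mean}(\psi,a,t)$ fires with probability at most $0.01$ if $m=0$, and with probability at least $0.99$ if $m^2\ge t$.
\end{proposition}
\begin{proof}
Put $v=\E\psi-a$ and $s=\max\{m^2,t\}$. Then $\E Z=m^2$ and
\[
\Var Z=2v^TCv/n+\|C\|_F^2/n^2\le 0.0021\,s^2 .
\]
By Chebyshev's inequality, $|Z-m^2|<s/2$ with probability at least $0.99$.
\end{proof}

\paragraph{Coverings.}
We use two standard facts. The first follows by comparing volumes. The second is Maurey's lemma \cite{Pis81}, proved by averaging $s$ independent draws from the convex combination.

\begin{fact}\label{fact:cover}
(i) A ball of radius $\rho$ in $\R^r$ can be covered by $65^r$ balls of radius $\rho/32$.

(ii) Let $v_1,\dots,v_M$ have norm at most $L$, and let $s\ge1$ be an integer. Every point of $\mathrm{conv}\{\pm v_1,\dots,\pm v_M\}$ is within $L/\sqrt s$ of an average of $s$ of the vectors $\pm v_i$. There are at most $(2M)^s$ such averages.
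\end{fact}

\section{Testing under Mass and Anti-Concentration}\label{s:warm}

We begin under the conditions of \cite{FKT20}, where comparing means is enough. A distribution on $\{0,1\}^d$ is \emph{$\lambda$-anti-concentrated} if $\Pr[\,|\langle v,x\rangle-c|\ge\lambda\,]\ge\lambda$ for all unit vectors $v$ and all $c\in\R$.

\begin{proposition}\label{prop:warm}
Suppose that $S$ is given by a membership oracle and has mass at least $\alpha$ under both $\D(z)$ and $\D(z^\star)$. Suppose also that $\D_S(z^\star)$ is $\lambda$-anti-concentrated. Then $n=O(\sqrt d/(\alpha\lambda^6\eps^2))$ samples from $\D_S(z)$ suffice to distinguish $z=z^\star$ from $\tv(\D(z),\D(z^\star))\ge\eps$, in expected time $O(nd/\alpha)$.
\end{proposition}
\begin{proof}
In the second case $\|z-z^\star\|\ge\eps$, since $\tv(\D(z),\D(z^\star))\le\|z-z^\star\|$ \cite[Proposition~3]{FKT20}. Let $v$ be the unit vector along $z-z^\star$, and let $m(t)$ be the mean of $\langle v,x\rangle$ under $\D_S(z^\star+tv)$. The derivative of $m$ is a variance, so $m$ is nondecreasing. The log-likelihood ratio between $t=\eps$ and $t=0$ has the form $\eps(\langle v,x\rangle-c)$. Proposition~\ref{prop:skl} gives
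\[
\eps\,(m(\eps)-m(0))\ge\lambda(\eps\lambda)^2/2 .
\]
Hence the means of $\D_S(z)$ and $\D_S(z^\star)$ are at distance at least $\eps\lambda^3/2$.

Pair each sample $x$ with an independent $x'\sim\D_S(z^\star)$, obtained by rejection sampling, and put $\psi=x-x'$. Conditioning on a set of mass at least $\alpha$ multiplies a variance by at most $1/\alpha$. So $\psi$ has covariance $C\preceq I/(2\alpha)$, and $\|C\|_F\le\sqrt d/(2\alpha)$. Apply Proposition~\ref{prop:mean} with $a=0$ and $t=\eps^2\lambda^6/4$.
\end{proof}

Anti-concentration also connects the two ways of measuring distance, whatever the mass of $S$. Let $\|z-z^\star\|\ge\eps$, and let $g$ be the log-likelihood ratio of the two truncations. Under $\D_S(z^\star)$, we have $|g|\ge\eps\lambda$ with probability at least $\lambda$. So the truncations are at distance $\frac12\E|e^g-1|\ge\eps\lambda^2/4$.

Fatness alone does not give a dimension-free connection. A truncation is $\frac12$-fat if flipping any given coordinate of a sample stays in $S$ with probability at least $\frac12$. For even $d$, let $S$ consist of the strings of weight $d/2$ or $d/2+1$. Take $z^\star=0$ and $z=d^{-1/2}(1,\dots,1)$. Both truncations are $\frac12$-fat, and $\tv(\D(z),\D(z^\star))=\Omega(1)$. But the truncations differ only by a factor $e^{1/\sqrt d}$ in the odds of the two weights, so distinguishing them takes $\Omega(d)$ samples. Thus the testing bound in \cite[Corollary~2]{FKT20} needs an additional hypothesis. The sampler behind it fills several coordinates from one truncated sample, which can make them dependent. We do not use that sampler.

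\section{Testing under Arbitrary Truncation: A Lower Bound}\label{s:lower}

The next example shows that the square-root bound of Proposition~\ref{prop:warm} does not extend to all sets.

\begin{proposition}\label{prop:lower}
For every $d\ge80$, there is a set $S\subseteq\{0,1\}^d$ for which distinguishing $\D_S(z)=\D_S(0)$ from $\tv(\D_S(z),\D_S(0))\ge1/3$ requires $\Omega(d^{0.55})$ samples, even if $z\in[-d,d]^d$.
\end{proposition}
\begin{proof}
Let $t$ be the largest integer with $5\cdot16^t\le d$. Put $U=(\mathbb Z_2^2)^t$, $k=4^t$ and $\ell=\lceil(4/3)^t\rceil$. We use the well-known sign representation of a Hadamard matrix of order $4^t$ in dimension $3^t$. Let $\Gamma$ consist of the $3^t$ characters of $U$ that are nontrivial on every factor, and let $g=\sum_{\chi\in\Gamma}\chi$. Then $g(u)$ is a product of $t$ factors, equal to $3$ where $u_i=0$ and to $-1$ elsewhere. The $4^t$ translates of $\sigma=\mathrm{sign}(g)$ are pairwise orthogonal, because the four translates of $(1,-1,-1,-1)$ are.

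Encode a tuple $(i,j,u,s)\in[k]\times[\ell]\times U\times\{\pm1\}$ by a Boolean vector with two blocks of coordinates. The first block is indexed by $[k]\times U$ and has a single one, at $(i,u)$. The second is indexed by $[k]\times[\ell]\times\Gamma\times\{\pm1\}$ and has ones at $(i,j,\chi,s\chi(u))$ for $\chi\in\Gamma$. This encoding is injective and uses at most $5\cdot16^t$ coordinates. Pad it with zeros and let $S$ be its image. Then $P=\D_S(0)$ is uniform on the tuples.

For $v\in U^k$ and $\beta\in\{\pm1\}^{k\times\ell}$, define
\[
z_{(i,u)}=-|g(u+v_i)|\log d,\qquad z_{(i,j,\chi,a)}=a\,\beta_{ij}\,\chi(v_i)\log d ,
\]
and set the other logits to zero. All logits have absolute value at most $3^t\log d\le d$. On $S$,
\[
\langle z,x\rangle=\big(s\beta_{ij}\,g(u+v_i)-|g(u+v_i)|\big)\log d .
\]
This is zero on the half of $S$ where $s=\beta_{ij}\sigma(u+v_i)$, and at most $-2\log d$ on the other half. So $\D_S(z)$ is within $d^{-2}$ of the distribution $Q_{v,\beta}$ with density $1+s\beta_{ij}\sigma(u+v_i)$ with respect to $P$. In particular, $\tv(\D_S(z),P)\ge1/3$.

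Draw $(v,\beta)$ and $(v',\beta')$ independently and uniformly. By orthogonality, the inner product of the two densities is $1+Y$, where
\[
Y=\frac1{k\ell}\sum_{i}\mathbf 1\{v_i=v_i'\}\sum_j\beta_{ij}\beta'_{ij}.
\]
The $\chi^2$-divergence of the mixture $\E\,Q_{v,\beta}^{\otimes n}$ from $P^{\otimes n}$ is $\E(1+Y)^n-1$, and
\[
\E(1+Y)^n\le\E e^{nY}=\Big(1+4^{-t}\big(\cosh^\ell\tfrac n{k\ell}-1\big)\Big)^k\le\exp\big(e^{n^2/(2k^2\ell)}-1\big).
\]
For $n\le k\sqrt\ell/2$, the divergence is below $0.15$, so the total variation distance is below $0.2$. Replacing $Q_{v,\beta}$ by $\D_S(z)$ adds at most $n/d^2\le1/80$. A tester needs distance at least $1/3$. Finally, $k\sqrt\ell\ge(8/\sqrt3)^t=\Omega(d^{0.55})$.
\end{proof}

\section{A Sublinear Tester for Exponential Families}\label{s:main}

We now state the main result.

\begin{theorem}\label{thm:main}
For every $P$, every $T:X\to\R^d$ with $\E_P\|T\|^2<\infty$, and every $R\ge1$, the family $\Fam(P,T,R)$ has an $\eps$-tester that uses
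\[
O\left(\frac{\sqrt d}{\eps^2}+\frac{d^{3/4}}{\eps}\,\log^{3/2}\Big(\frac{4dR}\eps\Big)\log^3\Big(\frac2\eps\Big)\right)
\]
samples.
\end{theorem}

\subsection{Description of the Tester}\label{s:alg}

The tester splits the sample space into a few layers and tests each conditional distribution separately. On each layer, a linear change of coordinates puts the family in the following form.

\begin{definition}\label{def:regular}
A \emph{$b$-regular family} in dimension $D$ consists of a distribution $P$, a map $\phi$ into $\R^D$, and a set $\W\subseteq\R^D$. For every $w\in\W$, the measure $Q_w=e^{\langle w,\phi\rangle}P$ must be a probability distribution. In addition:
\begin{enumerate}
\item[(R1)] $\|\phi(x)\|^2\le\Lambda$ for all $x$, where $\Lambda=12bD$;
\item[(R2)] the matrix $A=\E_P[\phi\phi^T]$ satisfies $A\preceq I$, and $\|(I-A)w\|\le e^{-b}$ for all $w\in\W$;
\item[(R3)] $\|w\|\le e^b$ for all $w\in\W$.
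\end{enumerate}
\end{definition}

Condition (R1) says that there are no outliers. Condition (R2) says that $A$ acts almost as the identity on the parameters in $\W$.

Fix a $b$-regular family and an accuracy $\eps$ with $b\ge20\log(2D/\eps)$. Set
\begin{equation}\label{eq:eta}
\eta=2^{-18}\min\Big\{\eps^2,\ \frac{\eps}{D^{1/4}b^{3/2}}\Big\}.
\end{equation}
We will use the two inequalities
\begin{equation}\label{eq:range}
\Lambda\eta\le D\qquad\text{and}\qquad 2e^{-b}\le\sqrt\eta .
\end{equation}
The first is immediate. The second follows from $e^{-b/2}\le b^{-3/4}$ and $e^{-b/2}\le2^{-10}\eps/D$.

Write $\mu=\E_P\phi$, $\mu_w=\E_{Q_w}\phi$ and $A_w=\E_{Q_w}[\phi\phi^T]$. The parameters that may escape the moment tests form the set
\[
\U=\big\{w\in\W:\ \|\mu_w-\mu\|^2\le\eta,\ \ \|A_w-A\|_F^2\le\Lambda\eta\big\}.
\]
This set does not depend on the samples. Algorithm~\ref{alg} runs the two moment tests and then checks a cover of $\U$.

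\begin{algorithm}[ht]
\caption{Identity testing in a regular family}\label{alg}
\begin{algorithmic}[1]
\Procedure{Test}{$P,\phi,\W,\eps$}
\If{$\textsc{Mean}(\phi\phi^T,A,\Lambda\eta)$ or $\textsc{Mean}(\phi,\mu,\eta)$ fires}
\State \textbf{reject} \Comment{\emph{Both use $n=\lceil2000\sqrt D/\eta\rceil$.}}
\EndIf
\State Let $\Net\subseteq\U$ be the cover of Lemma~\ref{lem:entropy}
\State Draw $\lceil8\log(100|\Net|+100)/\eps^2\rceil$ samples
\For{$w\in\Net$}
\State $B_w\gets\{x:\langle w,\phi(x)\rangle>0\}$
\If{the fraction of samples in $B_w$ exceeds $P(B_w)+\eps/4$}
\State \textbf{reject}
\EndIf
\EndFor
\State \textbf{accept}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Truncated Product Distributions and Graphical Models}\label{s:cor}

Before the analysis, we record the consequences of Theorem~\ref{thm:main}. Here $\widetilde O$ hides factors polylogarithmic in the dimension, in $1/\eps$ and, where it appears, in $B\ge1$.

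\begin{corollary}[Arbitrary Truncation]
For every nonempty $S\subseteq\{0,1\}^d$, identity of $\D_S(z)$ to a given $\D_S(z^\star)$, where $z,z^\star\in[-B,B]^d$, can be tested with $O(\sqrt d/\eps^2)+\widetilde O(d^{3/4}/\eps)$ samples.
\end{corollary}
\begin{proof}
Take $T(x)=x$ and $R=2dB$.
\end{proof}

\begin{corollary}[Ising Models]
Consider Ising models on a known graph with $N$ nodes and $m$ edges, with interactions and external fields in $[-B,B]$. Identity can be tested with
\[
O\big(\sqrt{N+m}/\eps^2\big)+\widetilde O\big((N+m)^{3/4}/\eps\big)
\]
samples. If the graph is unknown, $O(N/\eps^2)+\widetilde O(N^{3/2}/\eps)$ samples suffice.
\end{corollary}
\begin{proof}
Let $T$ list the spins $x_i$ and the edge products $x_ix_j$, and take $R=2(N+m)B$. For an unknown graph, use the complete graph.
\end{proof}

For an unknown graph, the first term matches the $\Omega(N/\eps^2)$ lower bound obtained from random matchings \cite{CDKS17,DDK19}.

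\begin{corollary}[Bayesian Networks]
Consider Bayesian networks on $\{0,1\}^N$ with a known graph of in-degree at most $k$ and arbitrary conditional probabilities. Identity can be tested with
\[
O\big(2^{k/2}\sqrt N/\eps^2\big)+\widetilde O\big((2^kN)^{3/4}/\eps\big)
\]
samples.
\end{corollary}
\begin{proof}
Let $T$ list the indicators of the joint values of each node and its parents. There are at most $d=2^{k+1}N$ of them. Put $\xi=(\eps/2d)^C$ for a large absolute constant $C$. Clip all conditional probabilities of the target $P$ and of the unknown $Q$ to $[\xi,1-\xi]$, obtaining $\widetilde P$ and $\widetilde Q$. Coupling the nodes in topological order shows that each distribution moves by at most $N\xi\le\eps/4$. Moreover, $\widetilde Q\in\Fam(\widetilde P,T,R)$ for $R=N\log(1/\xi)$.

Run the $(\eps/2)$-tester for $\widetilde P$, amplified to error $1/10$, on samples from $Q$. Its sample size $n$ satisfies $nN\xi\le1/10$ when $C$ is large. If $Q=P$, its input is within $1/10$ of $\widetilde P^{\otimes n}$. If $\tv(Q,P)\ge\eps$, its input is within $1/10$ of $\widetilde Q^{\otimes n}$, and $\tv(\widetilde Q,\widetilde P)\ge\eps/2$. The error is therefore at most $1/5$.
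\end{proof}

\section{The Tester: Theoretical Analysis}

We prove Theorem~\ref{thm:main} in five steps. The first three use the notation of Section~\ref{s:alg}.
\begin{itemize}
\item \textbf{Moment tests.} Every alternative outside $\U$ is rejected (Section~\ref{s:moments}).
\item \textbf{Entropy bound.} The alternatives in $\U$ have a small cover (Section~\ref{s:entropy}). This is the main step.
\item \textbf{Regular families.} These two facts give the guarantee of Algorithm~\ref{alg} (Section~\ref{s:regular}).
\item \textbf{Outlier removal.} Every family is regular on a set of at least half the mass (Section~\ref{s:outliers}).
\item \textbf{Layers.} Repeating the removal covers almost all of the space (Section~\ref{s:layers}).
\end{itemize}

\subsection{The Moment Tests}\label{s:moments}

\begin{lemma}\label{lem:moments}
On samples from $P$, the probability that one of the two moment tests fires is at most $0.02$. On samples from $Q_w$ with $w\in\W\setminus\U$, it is at least $0.99$.
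\end{lemma}
\begin{proof}
We verify the hypothesis of Proposition~\ref{prop:mean}, treating $P$ as $Q_0$.

First let $\psi=\phi\phi^T$, $t=\Lambda\eta$ and $m=\|A_w-A\|_F$. The covariance $C$ of $\psi$ is at most its second moment operator in the semidefinite order. So, for independent $x,y\sim Q_w$,
\[
\|C\|_F^2\le\E\langle\phi(x),\phi(y)\rangle^4\le\Lambda^2\,\E\langle\phi(x),\phi(y)\rangle^2=\Lambda^2\|A_w\|_F^2 .
\]
Since $A\preceq I$, we have $\|A_w\|_F\le\sqrt D+m$. Using $n\ge2000\sqrt D/\eta$ and $t\le D$, we get
\[
\frac{\|C\|_F}n\le\frac{t+tm/\sqrt D}{2000}\le\frac{t+m\sqrt t}{2000}\le\frac{\max\{t,m^2\}}{1000}.
\]
Thus the first test fires with probability at most $0.01$ under $P$, and with probability at least $0.99$ whenever $\|A_w-A\|_F^2>\Lambda\eta$.

Now suppose that $\|A_w-A\|_F^2\le\Lambda\eta\le D$, as is the case for $P$. The covariance $C$ of $\phi$ then satisfies $\|C\|_F\le\|A_w\|_F\le2\sqrt D$, so $\|C\|_F/n\le\eta/1000$. Hence the second test fires with probability at most $0.01$ under $P$, and with probability at least $0.99$ if $\|\mu_w-\mu\|^2>\eta$.
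\end{proof}

\subsection{Few Alternatives Match the First Two Moments}\label{s:entropy}

For $w,w'\in\U$, the log-likelihood ratio of $Q_w$ to $Q_{w'}$ is $g=\langle w-w',\phi\rangle$. Both means are within $\sqrt\eta$ of $\mu$, so
\begin{equation}\label{eq:key}
\E_{Q_w}g-\E_{Q_{w'}}g=\langle w-w',\mu_w-\mu_{w'}\rangle\le2\sqrt\eta\,\|w-w'\| .
\end{equation}
We use this inequality to show that, at every scale above a constant multiple of $\sqrt\eta$, the set $\U$ behaves like a set of dimension about $\Lambda\eta$. Put $\rho_0=2^{15}\sqrt\eta$.

\begin{lemma}[Local Packing]\label{lem:local}
Let $w'\in\U$ and $\rho\ge\rho_0$. Let $F\subseteq\U$ be a set of points within distance $\rho$ of $w'$ whose pairwise distances exceed $\rho/2$. Then $|F|\le\exp(O(\Lambda\eta\log\Lambda))$.
\end{lemma}
\begin{proof}
The set $F$ is finite, and we may assume that it is nonempty. For $w\in F$, write $g_w=\langle w-w',\phi\rangle$. By \eqref{eq:key} and Proposition~\ref{prop:skl},
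\begin{equation}\label{eq:hsmall}
\E_{Q_{w'}}h(g_w)\le4\rho\sqrt\eta .
\end{equation}

\emph{Step 1: a small set of reference points.}
Draw $M=\lceil2^{12}\Lambda^2\rceil$ independent points $y_1,\dots,y_M$ from $Q_{w'}$. They are used only in this proof. Let $\widehat\E$ denote the average over these points, and let $\widehat A=\widehat\E[\phi\phi^T]$. By (R1),
\[
\E\|\widehat A-A_{w'}\|_F^2\le\Lambda^2/M\le2^{-12}.
\]
So with probability at least $3/4$,
\begin{equation}\label{eq:emp}
\|\widehat A-A_{w'}\|_F\le1/32 .
\end{equation}
Call $w\in F$ \emph{good} if $\widehat\E\,h(g_w)\le16\rho\sqrt\eta$. By \eqref{eq:hsmall} and Markov's inequality, each $w$ is good with probability at least $3/4$. By Markov's inequality again, more than half of $F$ is good with probability at least $1/2$. Fix points $y_1,\dots,y_M$ for which \eqref{eq:emp} holds and more than half of $F$ is good.

\emph{Step 2: the exceptional directions.}
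Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A_{w'}-A$ whose eigenvalues exceed $1/32$ in absolute value. Let $\Pi^\perp=I-\Pi$. Since $w'\in\U$, the rank $r$ of $\Pi$ is at most $2^{10}\Lambda\eta$. The operator norm of $\Pi^\perp(A_{w'}-A)$ is at most $1/32$. Together with (R2) and \eqref{eq:emp}, this gives
\begin{equation}\label{eq:bessel}
v^T\widehat Av\le2\qquad\text{for every unit vector $v$ in the range of }\Pi^\perp .
\end{equation}

\emph{Step 3: decomposing a good point.}
Fix a good $w$. Put $u=w-w'$ and $g=g_w$. Split $\widehat Au=\widehat\E[g\phi]$ as $a_1+a_2$, where
\[
a_1=\widehat\E\big[g\,\mathbf 1\{|g|\le1\}\,\phi\big],\qquad a_2=\widehat\E\big[g\,\mathbf 1\{|g|>1\}\,\phi\big].
\]
Since $u=(I-A)u-(A_{w'}-A)u-(\widehat A-A_{w'})u+\widehat Au$, we have
\[
u-\Pi u-\Pi^\perp a_2=\Pi^\perp(I-A)u-\Pi^\perp(A_{w'}-A)u-\Pi^\perp(\widehat A-A_{w'})u+\Pi^\perp a_1 .
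\]
Each of the four terms on the right has norm at most $\rho/32$. The first has norm at most $2e^{-b}\le\sqrt\eta$, by (R2) and \eqref{eq:range}. The bound on the second follows from Step~2, and the bound on the third from \eqref{eq:emp}. For the fourth, let $v$ be a unit vector in the range of $\Pi^\perp$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\[
\langle v,a_1\rangle^2\le\widehat\E\big[g^2\mathbf 1\{|g|\le1\}\big]\cdot v^T\widehat Av\le32\rho\sqrt\eta\le(\rho/32)^2,
\]
where the last step uses $\rho\ge2^{15}\sqrt\eta$. Therefore
\begin{equation}\label{eq:approx}
\|u-\Pi u-\Pi^\perp a_2\|\le4\rho/32 .
\end{equation}

\emph{Step 4: counting.}
The vector $\Pi u$ lies in an $r$-dimensional ball of radius $\rho$. By Fact~\ref{fact:cover}(i), it is within $\rho/32$ of one of $65^r$ fixed points.

Since $\widehat\E[\,|g|\mathbf 1\{|g|>1\}]\le16\rho\sqrt\eta$, the vector $a_2$ lies in the convex hull of the $2M$ vectors $\pm16\rho\sqrt\eta\,\phi(y_i)$. These have norm at most $16\rho\sqrt{\Lambda\eta}$. If $2^{18}\Lambda\eta\le1$, then $a_2$ is within $\rho/32$ of the origin, and we set $s=0$. Otherwise, we apply Fact~\ref{fact:cover}(ii) with $s=\lceil2^{18}\Lambda\eta\rceil$. In both cases $s\le2^{19}\Lambda\eta$, and $a_2$ is within $\rho/32$ of one of $(2M)^s$ fixed points.

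By \eqref{eq:approx}, every good $w$ is thus within $6\rho/32$ of one of $L=65^r(2M)^s$ points that do not depend on $w$. No two elements of $F$ can be that close to the same point, because $12\rho/32<\rho/2$. Hence there are at most $L$ good points, and $|F|\le2L-1\le L^2$. Finally, $\log L=r\log65+s\log(2M)=O(\Lambda\eta\log\Lambda)$.
\end{proof}

\begin{lemma}[Entropy Bound]\label{lem:entropy}
There is a set $\Net\subseteq\U$ of size $\exp(O(b^3D\eta))$ such that every $w\in\U$ has a $w'\in\Net$ with $\tv(Q_w,Q_{w'})\le128\sqrt\eta\le\eps/4$.
\end{lemma}
\begin{proof}
Assume that $\U$ is nonempty. By (R3), it lies in a ball of radius $2e^b$ around any of its points. Consider a ball of radius $\rho\ge\rho_0$ centered in $\U$. In its intersection with $\U$, choose a maximal set with pairwise distances above $\rho/2$. By Lemma~\ref{lem:local}, this covers the intersection by $\exp(O(\Lambda\eta\log\Lambda))$ balls of radius $\rho/2$, again centered in $\U$.

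Repeat until the radius falls below $\rho_0$, and let $\Net$ be the set of final centers. By \eqref{eq:range}, this takes $O(b)$ rounds. Since $\Lambda=12bD$ and $\log\Lambda=O(b)$, we get $\log|\Net|=O(b^3D\eta)$. If $w,w'\in\U$ and $\|w-w'\|\le\rho_0$, then Proposition~\ref{prop:skl} and \eqref{eq:key} give
\[
4\tv(Q_w,Q_{w'})^2\le2\sqrt\eta\,\rho_0=2^{16}\eta . \qedhere
\]
\end{proof}

\subsection{Testing a Regular Family}\label{s:regular}

\begin{lemma}\label{lem:regular}
For a $b$-regular family with $b\ge20\log(2D/\eps)$, Algorithm~\ref{alg} distinguishes $P$ from every $Q_w$ with $\tv(Q_w,P)\ge\eps$. It errs with probability at most $0.03$ and uses $O(\sqrt D/\eps^2+D^{3/4}b^{3/2}/\eps)$ samples.
\end{lemma}
\begin{proof}
Under $P$, the moment tests reject with probability at most $0.02$. By Hoeffding's inequality and a union bound over $\Net$, the loop rejects with probability at most $0.01$.

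Suppose that $\tv(Q_w,P)\ge\eps$. If $w\notin\U$, Lemma~\ref{lem:moments} applies. Otherwise, choose $w'\in\Net$ with $\tv(Q_w,Q_{w'})\le\eps/4$. The set $B_{w'}$ is where the density of $Q_{w'}$ exceeds that of $P$, so
\[
Q_{w'}(B_{w'})-P(B_{w'})=\tv(Q_{w'},P)\ge3\eps/4 .
\]
Hence $Q_w(B_{w'})\ge P(B_{w'})+\eps/2$, and the loop rejects with probability at least $0.99$.

By Lemma~\ref{lem:entropy}, the number of samples is
\[
O\Big(\frac{\sqrt D}\eta+\frac{1+b^3D\eta}{\eps^2}\Big).
\]
Substituting \eqref{eq:eta} gives the stated bound.
\end{proof}

\subsection{Removing Outliers}\label{s:outliers}

We return to a general family $\Fam(P,T,R)$. Directions in which $T$ is almost surely constant do not affect the family, so we discard them. If none remain, there is nothing to test. After an affine change of $T$, we may then assume that $\E_PT=0$ and $\E_P[TT^T]=I$. The constraint on the parameters becomes $\|\theta\|\le R$. Put
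\[
K=4\sqrt{d/\eps},\qquad X_0=\{x:\|T(x)\|\le K\},\qquad D=d+1,\qquad b=60\log(4dR/\eps).
\]
By Markov's inequality, $P(X_0)\ge1-\eps/16$. Note also that $e^b\ge8RK^2$.

The next lemma is a regularized form of the outlier removal of Dunagan and Vempala \cite{DV04}.

\begin{lemma}\label{lem:outliers}
Every measurable $H\subseteq X_0$ of positive mass has a subset $G$ with $P(G)\ge P(H)/2$ for which the distributions $Q_G$, $Q\in\Fam(P,T,R)$, form a $b$-regular family in dimension $D$ with reference distribution $P_G$.
\end{lemma}
\begin{proof}
Let $\bar T=(1,T)$, so that $\|\bar T\|\le2K$ on $H$, and let $\gamma=e^{-4b}$. Starting from $G^{(0)}=H$, define
\[
\Sigma_t=\E_{P_H}\big[\bar T\bar T^T\mathbf 1_{G^{(t)}}\big]+\gamma I,\qquad
G^{(t+1)}=\big\{x\in G^{(t)}:\ \bar T(x)^T\Sigma_t^{-1}\bar T(x)\le12bD\big\}.
\]
By concavity of the log-determinant,
\[
\log\det\Sigma_t-\log\det\Sigma_{t+1}\ge\mathrm{tr}\big(\Sigma_t^{-1}(\Sigma_t-\Sigma_{t+1})\big)\ge12bD\cdot P_H\big(G^{(t)}\setminus G^{(t+1)}\big).
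\]
All eigenvalues of every $\Sigma_t$ lie in $[e^{-4b},e^{2b}]$, so the left sides sum to at most $6bD$. Hence $G=\bigcap_tG^{(t)}$ has mass $p=P_H(G)\ge1/2$. The matrices $\Sigma_t$ converge to $p\Sigma$, where
\[
\Sigma=\E_{P_G}[\bar T\bar T^T]+(\gamma/p)I .
\]
Set $\phi=\Sigma^{-1/2}\bar T$. Passing to the limit in the definition of $G^{(t+1)}$ gives $\|\phi\|^2\le12bDp$ on $G$, which proves (R1).

For $Q=Q_\theta$, we have $\log(dQ_G/dP_G)=\langle\bar\theta,\bar T\rangle$, where $\bar\theta=(\theta_0,\theta)$ and $\theta_0=-\log\E_{P_G}e^{\langle\theta,T\rangle}$. Since $|\theta_0|\le RK$, we have $\|\bar\theta\|\le2RK\le e^b/4$. Let $\W$ consist of the vectors $w=\Sigma^{1/2}\bar\theta$, so that $\langle w,\phi\rangle=\langle\bar\theta,\bar T\rangle$. Then $A=I-(\gamma/p)\Sigma^{-1}$, so $0\preceq I-A\preceq I$ and
\[
\|(I-A)w\|^2\le w^T(I-A)w=(\gamma/p)\|\bar\theta\|^2\le e^{-2b}.
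\]
This proves (R2). Finally,
\[
\|w\|^2=\E_{P_G}\langle\bar\theta,\bar T\rangle^2+(\gamma/p)\|\bar\theta\|^2\le(4RK^2)^2+1\le e^{2b},
\]
which proves (R3).
\end{proof}

\subsection{Combining the Layers}\label{s:layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:outliers} to $X_0$, then to what remains of $X_0$, and so on. Stop after $J=\lceil\log_2(16/\eps)\rceil$ rounds, or earlier if no mass remains. This gives disjoint layers $G_1,G_2,\dots$ of masses $p_j=P(G_j)\le2^{1-j}$. The mass outside all layers is at most $\eps/8$.

Put $a_j=\eps/(4j^2)$, and call layer $j$ \emph{active} if $p_j\ge a_j$. For an active layer, let $\eps_j=a_j/p_j$. Then $\eps/9\le\eps_j\le1$, so $b\ge20\log(2D/\eps_j)$ and Lemma~\ref{lem:regular} applies with accuracy $\eps_j$.

\emph{Some layer witnesses the distance.}
Write $q_j=Q(G_j)$. The contribution of $G_j$ to $\tv(P,Q)=\int(dP-dQ)_+$ is at most $p_j$. It is also at most
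\[
(p_j-q_j)_++p_j\,\tv(P_{G_j},Q_{G_j}).
\]
Since $\eps/8+\frac32\sum_ja_j<\eps$, whenever $\tv(P,Q)\ge\eps$ some layer contributes more than $\frac32a_j$. This layer is active, and one of the following holds:
\begin{enumerate}
\item[(a)] $q_j\le p_j-a_j/2$;
\item[(b)] $q_j\ge p_j/2$ and $\tv(P_{G_j},Q_{G_j})\ge\eps_j$.
\end{enumerate}

\emph{Testing one layer.}
For an active layer $j$, first reject if the fraction of samples in $G_j$ is below $p_j-a_j/4$. By Chebyshev's inequality, $O(p_j/a_j^2)$ samples distinguish $q_j=p_j$ from case (a) with error at most $0.01$.

Next, run Algorithm~\ref{alg} with accuracy $\eps_j$ on samples that fall in $G_j$, and reject if there are too few of them. Given their number, these are independent samples from $Q_{G_j}$. If $q_j\ge p_j/2$, drawing $O(1/p_j)$ times the required number yields enough of them with probability at least $0.99$.

This test accepts $P$, and rejects in cases (a) and (b), with error at most $0.05$. Its sample size is
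\[
O\left(\frac1{p_j}\Big(\frac{\sqrt d}{\eps_j^2}+\frac{d^{3/4}b^{3/2}}{\eps_j}\Big)\right)
=O\left(2^{-j}j^4\,\frac{\sqrt d}{\eps^2}+j^2\,\frac{d^{3/4}b^{3/2}}\eps\right).
\]

\emph{The final tester.}
Reduce the error on layer $j$ to $1/(10j^2)$ by taking the majority of $O(\log(j+1))$ independent repetitions. Run the tests of all active layers on one common sample, and reject if any of them rejects. By a union bound, the error is below $1/3$. The sample size is the maximum over $j\le J$ of the sizes for the individual layers. The factor $2^{-j}j^4\log(j+1)$ is bounded by an absolute constant, and $j^2\log(j+1)=O(\log^3(2/\eps))$. This gives the bound in the theorem.
\end{proof}

\end{document}
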